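# An accelerated conjugate gradient method for Z-eigenvalues can fail on every non-isotropic symmetric tensor of even order m ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cao, Yang, Li and Jiang compute Z-eigenvalues by applying an accelerated conjugate gradient method to a polynomial with a shift $t$. They bound its scaling parameter below by the safeguard $c=2\sigma^2+\frac12$ and state that the method converges globally. We determine how large the safeguard must be, for Wolfe constants with $2\rho+\sigma<1$. Take any symmetric tensor of even order $m\ge4$ whose form is not constant on the unit sphere. For every $t>0$, with at most one exception, the method converges under all strong Wolfe line searches if and only if $c\ge(1+\sigma)^2$. The published value is always smaller. Below the threshold, suitable Wolfe steps lead from an open set of starting points to limits whose directions are not eigenvectors. Exact line searches do the same for the published safeguard when $\sigma<\frac12$. At the threshold, reaching gradient norm $\varepsilon$ takes $\Omega(1/\varepsilon)$ iterations in the worst case. Above it, $O(\log(1/\varepsilon))$ iterations suffice for almost every tensor.

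**Keywords:** symmetric tensors; Z-eigenvalues; conjugate gradient method; nonconvergence; lower bound

**Mathematics Subject Classification:** 15A18, 15A69, 65K05, 90C30

## 1. Introduction

Eigenvalues of higher order tensors were introduced by Lim [1] and Qi [2], and several algorithms now compute the Z-eigenvalues of a symmetric tensor. Kofidis and Regalia [3] found a tensor on which the symmetric power method fails, and Kolda and Mayo [4] restored convergence by a shift. Han [5] extended the unconstrained variational principles of Auchmuty [6] to tensors of even order. Xu, Li and Li [7] studied a feasible conjugate gradient method. Cao, Yang, Li and Jiang [8] combined a shifted variational principle with an accelerated conjugate gradient method (ACG), and stated its global convergence in their Theorem 4.

Failures of nonlinear conjugate gradient methods have a long history. Powell [9] observed that the Fletcher–Reeves method keeps taking tiny steps once its direction is nearly orthogonal to the gradient. He also constructed a function on which the Polak–Ribière method does not converge [10]. Gilbert and Nocedal [11] and Dai and Yuan [12] used counterexamples to limit the admissible size of the conjugate gradient parameter. The closest work to ours is that of Dai and Yuan on the conjugate descent method [13] (see also [14]). In their examples the directions grow exponentially and the iterates converge to a noncritical point. Dai [15] gave a polynomial counterexample for BFGS, and Diao [16] recently gave counterexamples for BFGS and the Hestenes–Stiefel method with arbitrary Wolfe constants.

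These counterexamples use objectives chosen to make the method fail. We use the jamming mechanism of [9, 13], but the objective is prescribed, and we show that the mechanism is present whichever non-isotropic tensor of even order $m\geq 4$ is given. Throughout, the Wolfe constants satisfy $2\rho+\sigma<1$, as in the experiments of [8]. Our results are the following.

For each such tensor and each positive shift, except possibly one, $(1+\sigma)^2$ is the smallest safeguard that guarantees convergence. Below it, failure occurs from an open set of starting points. No nondegeneracy is assumed. In particular, Theorem 4 of [8] is false as stated, and raising the safeguard repairs it. Tensors of odd order are covered under an additional condition.

At the threshold, each of these problems has worst-case iteration count $\Omega(1/\varepsilon)$. Above it, the count is $O(\log(1/\varepsilon))$ when all Z-eigenvectors are nondegenerate.

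The false limit need not be near a solution. For almost every tensor of even order $m\ge4$, the possible limit directions become dense in the sphere as the shift grows.

Section 2 describes the variational problem. Section 3 states the algorithm and proves the upper bounds. Section 4 proves the failure theorems and the lower bound, and Section 5 gives examples.

## 2. The variational problem for Z-eigenvalues

Let $m\ge3$ and $n\ge2$, and let $\mathcal A$ be a real symmetric tensor of order $m$ and dimension $n$. Its contractions with a vector $x$ are the scalar $\mathcal Ax^m$, the vector $\mathcal Ax^{m-1}$ and the matrix $\mathcal Ax^{m-2}$. For a unit vector $v$, put
$$a(v)=\mathcal Av^m,\qquad b(v)=\mathcal Av^{m-1}-a(v)v .$$
Then $b$ is the gradient of $a/m$ on the unit sphere.

**Definition 1.** A unit vector $v$ with $b(v)=0$ is a *Z-eigenvector*, with Z-eigenvalue $a(v)$ [2]. It is *nondegenerate* if the Hessian of $a$ on the sphere is nonsingular at $v$. The tensor is *isotropic* if $a$ is constant, that is, if every unit vector is a Z-eigenvector.

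Write $\lambda_{\max}$ and $\lambda_{\min}$ for the extreme values of $a$. The objective in [8] is the coercive polynomial
$$f_t(x)=\frac1{2m}\|x\|^{2m}-\frac1m\mathcal Ax^m-\frac t2\|x\|^2,\qquad t\ge0. \tag{2.1}$$
For $r>0$ and $\|v\|=1$, its gradient and Hessian are
$$g(rv)=r^{m-1}\big[(R_t(r)-a(v))v-b(v)\big],\qquad R_t(r)=r^m-tr^{2-m}, \tag{2.2}$$
$$G(rv)=(r^{2m-2}-t)I+2(m-1)r^{2m-2}vv^\top-(m-1)r^{m-2}\mathcal Av^{m-2}. \tag{2.3}$$
We have $R_t'>0$. The range of $R_t$ is $\mathbb R$ if $t>0$, and $(0,\infty)$ if $t=0$.

**Lemma 1.** The nonzero critical points of $f_t$ are the points $rv$ with $b(v)=0$ and $R_t(r)=a(v)$. At such a point, $G(rv)v=r^{m-1}R_t'(r)v$. If $R_t(r_*)=\lambda_{\max}$, the global minimizers of $f_t$ are the points $r_*v$ with $a(v)=\lambda_{\max}$.

*Proof.* The first two claims follow from (2.2) and its derivative in $r$. For fixed $r$, the function $f_t(rv)$ is smallest when $a(v)=\lambda_{\max}$. Its derivative in $r$ is then $r^{m-1}(R_t(r)-\lambda_{\max})$, which changes sign only at $r_*$. □

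**Remark 1.** For each unit $v$, the map $\mathcal A\mapsto\mathcal Av^{m-1}$ is onto. By parametric transversality, almost every tensor therefore has only nondegenerate Z-eigenvectors. For such a tensor and $t>0$, all critical points of $f_t$ are nondegenerate, by (2.2) and $G(0)=-tI$.

## 3. The algorithm and its convergence

Let $f$ be a coercive polynomial with gradient $g$ and Hessian $G$. Write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The strong Wolfe conditions are
$$f_{k+1}-f_k\le\rho\, g_k^\top s_k,\qquad |\ell_k|\le\sigma,\qquad\text{where }\ \ell_k=\frac{g_{k+1}^\top s_k}{g_k^\top s_k}. \tag{3.1}$$
We call $\ell_k$ the *error* of the line search. A negative error is an overshoot.

**ACG algorithm with safeguard $c$** [8]

*Step 0:* Choose $x_0$. Put $d_0=-g_0$ and $k=0$.

*Step 1:* If $g_k=0$, stop. Otherwise find $\alpha_k>0$ by a line search and put $x_{k+1}=x_k+\alpha_kd_k$.

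*Step 2:* Put $\theta_{k+1}=\max\{\hat\theta_{k+1},c\}$, where
$$\hat\theta_{k+1}=\frac{(1-\ell_k)^2\|g_{k+1}\|^2+s_k^\top g_{k+1}}{y_k^\top g_{k+1}}. \tag{3.2}$$

*Step 3:* Put
$$d_{k+1}=-\theta_{k+1}g_{k+1}+\frac{\|g_{k+1}\|^2\,s_k^\top y_k}{(g_k^\top s_k)^2}\,s_k, \tag{3.3}$$
increase $k$ by one and return to Step 1.

Since $s_k^\top y_k=-(1-\ell_k)g_k^\top s_k$, formula (3.2) is (3.7) of [8]. If its denominator vanishes, any $\theta_{k+1}\ge c$ may be used. A *Wolfe run* is a run in which every step satisfies (3.1). A run is *successful* if it stops or $\liminf\|g_k\|=0$.

We assume throughout that
$$0<\rho<\sigma<1,\qquad 2\rho+\sigma<1,\qquad c>\sigma(1+\sigma). \tag{3.4}$$
The published safeguard $c=2\sigma^2+\frac12$ satisfies the last inequality. The experiments in [8] use $\rho=0.1$ and $\sigma=0.5$, so that $c=1$.

Define
$$u_k=\frac{d_k}{-g_k^\top d_k},\qquad q_k=\frac{1-\ell_k}{\theta_{k+1}+\ell_k(1-\ell_k)},\qquad q(\ell)=\frac{1-\ell}{c+\ell(1-\ell)}.$$
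The function $q$ is positive and decreasing on $[-\sigma,\sigma]$, and $q(\ell)-1$ has the sign of $(1-\ell)^2-c$. For $|\ell_k|\le\sigma$ we have $0<q_k\le q(\ell_k)$, with equality when $\theta_{k+1}=c$.

**Lemma 2.** If $|\ell_k|\le\sigma$ at every step, then, until the algorithm stops, each $d_k$ is a descent direction and
$$-g_{k+1}^\top d_{k+1}=\big(\theta_{k+1}+\ell_k(1-\ell_k)\big)\|g_{k+1}\|^2, \tag{3.5}$$
$$u_{k+1}=q_ku_k-(1-q_k\ell_k)\frac{g_{k+1}}{\|g_{k+1}\|^2}, \tag{3.6}$$
$$\|u_{k+1}\|^2\le\|g_{k+1}\|^{-2}+q_k^2\|u_k\|^2. \tag{3.7}$$

*Proof.* Suppose that $d_k$ is a descent direction. Then (3.3) reads
$$d_{k+1}=-\theta_{k+1}g_{k+1}+(1-\ell_k)\|g_{k+1}\|^2u_k,$$
and $g_{k+1}^\top u_k=-\ell_k$. This gives (3.5), whose right side is positive by (3.4). Division gives (3.6). If $P$ is the orthogonal projection onto $g_{k+1}^\perp$, then (3.6) says that $u_{k+1}=-g_{k+1}/\|g_{k+1}\|^2+q_kPu_k$, and (3.7) follows. □

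From now on, $e_k=u_k/\|u_k\|$ is the unit search direction and $p_k=1/\|u_k\|=-g_k^\top e_k$. Part (i) of the next theorem follows the classical argument of Zoutendijk [17] and Al-Baali [18].

**Theorem 1.** Let $0\le\nu\le\sigma$, and let $X$ be a bounded set. Consider runs with $x_0\in X$ in which each step either minimizes $f$ on the search ray, or satisfies (3.1) with $\ell_k\ge-\nu$.

(i) If $c\ge(1+\nu)^2$, every such run is successful.

(ii) If $c>(1+\nu)^2$, every such run reaches $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations.

(iii) If $c>(1+\nu)^2$ and all critical points of $f$ are nondegenerate, then $O(\log(1/\varepsilon))$ iterations suffice.

The bounds hold as $\varepsilon\to0$, uniformly in $x_0\in X$ and in the steps.

*Proof.* Let $\mathcal L=\{f\le\sup_Xf\}$, and let $L$ be a Lipschitz constant of $g$ on a ball containing this compact set. A Wolfe step satisfies $(1-\sigma)p_k\le L\|s_k\|$, and hence
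$$f_k-f_{k+1}\ge C_0\,p_k^2,\qquad C_0=\rho(1-\sigma)/L. \tag{3.8}$$
An exact step lowers $f$ by at least $p_k^2/(2L)$, so it also satisfies (3.8). Thus $\sum p_k^2$ is uniformly bounded.

Put $\bar q=q(-\nu)$, so that $q_k\le\bar q$. As long as all gradient norms exceed $\varepsilon$, inequality (3.7) gives
$$p_k^{-2}\le\varepsilon^{-2}\sum_{i=0}^k\bar q^{\,2i}.$$
In case (i) we have $\bar q\le1$, so $p_k^2\ge\varepsilon^2/(k+1)$, which cannot hold for all $k$. In case (ii) we have $\bar q<1$, so $p_k^2\ge(1-\bar q^2)\varepsilon^2$. This proves both parts.

For (iii), let $V$ be the finite set of values of $f$ at its critical points in $\mathcal L$. Nondegeneracy and compactness give a constant $K>1$ with $\operatorname{dist}(f(x),V)\le(K-1)\|g(x)\|^2$ on $\mathcal L$. Suppose that $\|g_k\|>\varepsilon$ for $0\le k\le N$, and put
$$W(y)=\varepsilon^2+\operatorname{dist}(y,V),\qquad D_k=\int_{f_{k+1}}^{f_k}\frac{dy}{W(y)},\qquad Y_k=W(f_k)\|u_k\|^2 .$$
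Then $W(f_k)\le K\|g_k\|^2$ and $\sum_{k<N}D_k=O(\log(1/\varepsilon))$. Since $W$ is 1-Lipschitz, $W(f_{k+1})\le\exp(D_k)W(f_k)$. By (3.7),
$$Y_0\le K,\qquad Y_{k+1}\le K+\bar q^2\exp(D_k)Y_k .$$

Let $Y_*=K/(\bar q-\bar q^2)$ and $Z_k=\max\{Y_k,Y_*\}$. The last inequality gives $Y_{k+1}\le\bar q\exp(D_k)Z_k$. Hence $Z_{k+1}\le\exp(D_k)Z_k$ always, and $Z_{k+1}\le\bar q\exp(D_k)Z_k$ whenever $Y_k>Y_*/\bar q$. As $Z_N\ge Y_*=Z_0$, the latter case occurs at most $\sum D_k/\log(1/\bar q)$ times.

At every other index, (3.8) gives $f_k-f_{k+1}\ge C_1W(f_k)$ with $C_1=C_0\bar q/Y_*$, and so $D_k\ge\log(1+C_1)$. Both kinds of index therefore number $O(\log(1/\varepsilon))$. □

## 4. Failure of the algorithm and a lower bound

We first fix the line searches used in the counterexamples.

**Definition 2.** Let $\ell\in[-\sigma,\sigma]$ and $\varphi(\alpha)=f(x_k+\alpha d_k)$. The *search with error $\ell$* takes a global minimizer of $\varphi$ on $[0,\infty)$ and returns the positive solution of $\varphi'(\alpha)=\ell\varphi'(0)$ nearest to it. Ties are broken arbitrarily.

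A solution exists because $\varphi'(0)<0$ and $\varphi'(\alpha)\to\infty$. The search with error $0$ is the exact line search.

**Definition 3.** A *trap* of $f$ is a triple $(\bar x,e,z)$, where $\bar x$ is a critical point, $e$ is a unit vector and $z\neq\bar x$, such that:

- (T1) $z$ is the only global minimizer of $f$ on the ray $\{\bar x+\tau e:\tau\ge0\}$, and $e^\top G(z)e>0$;
- (T2) $e^\top G(z)g(z)<0$;
- (T3) there are points $x(h)\to\bar x$ with $g(x(h))=-he+o(h)$ as $h\downarrow0$.

A run started at $x(h)$ jumps from a tiny gradient to a much larger one near $z$. Its next direction is then almost orthogonal to the gradient. Condition (T2) makes $\hat\theta$ negative from then on, so that the safeguard is active at every step.

To quantify this, for prescribed errors $\ell_0,\ell_1,\ldots\in[-\sigma,\sigma]$ put
$$Q_1=1,\qquad Q_{k+1}=q(\ell_k)Q_k,\qquad S_N=\sum_{k=1}^N\frac1{Q_k}\quad(1\le N\le\infty).$$

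**Lemma 3.** Let $(\bar x,e,z)$ be a trap and let $\delta>0$. There is $\kappa>0$, independent of $N$ and of the errors, with the following property. Suppose that ACG uses the searches with errors $\ell_k$, that $g_0\ne0$, and that
$$\|x_0-\bar x\|<\kappa,\qquad \Big\|e+\frac{g_0}{\|g_0\|}\Big\|<\kappa,\qquad \|g_0\|S_N<\kappa. \tag{4.1}$$
Then each step $k$ with $0\le k\le N$ satisfies (3.1), and
$$\|x_{k+1}-z\|\le\delta,\qquad \|g_{k+1}\|\ge\tfrac12\|g(z)\|>0.$$
If $N=\infty$, the iterates converge. Whenever $S_N<\infty$, the starting points satisfying these hypotheses form a nonempty open set.

*Proof.* The last claim follows from (T3). Put $\gamma=\|g(z)\|$, which is positive by (T2). By (3.4), $2(1-\rho)/(1+\sigma)>1$. We may therefore shrink $\delta$, keeping it below $\|z-\bar x\|/2$, and choose $\mu>0$ so that
$$\mu\le \tilde e^\top G(x)\tilde e\le\frac{2(1-\rho)}{1+\sigma}\mu,\qquad \tilde e^\top G(x)g(\tilde x)<0,\qquad \frac\gamma2\le\|g(x)\|\le2\gamma \tag{4.2}$$
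for all $x,\tilde x$ in the closed ball $B$ of radius $\delta$ about $z$, and all unit $\tilde e$ with $\|\tilde e-e\|\le\delta$. Below, $o(1)$ tends to zero with $\kappa$, uniformly in $k$, $N$ and the errors. Since $S_N\ge1$, we have $\|g_0\|<\kappa$.

*A single search.* Suppose that $x_k$ is $\bar x+o(1)$ or $z+o(1)$, that $e_k=e+o(1)$, and that $p_k=o(1)$. By coercivity and (T1), every global minimizer on the search ray is $z+o(1)$. The slope of $f$ along the ray vanishes there.

On the chord that the search line cuts from $B$, the slope increases at rate at least $\mu$. It therefore takes the value $-\ell_kp_k$ at exactly one point of the chord, within distance $\sigma p_k/\mu$ of the minimizer. This point lies ahead of $x_k$. That is clear if $x_k$ is near $\bar x$, and otherwise follows from $-\ell_kp_k>-p_k$. Hence this point is $x_{k+1}$, and $x_{k+1}=z+o(1)$.

*The first step.* Here $e_0=-g_0/\|g_0\|$ and $p_0=\|g_0\|$, so $x_1=z+o(1)$. The first condition in (3.1) holds because $f(z)<f(\bar x)$ and $g_0^\top s_0=o(1)$. Moreover,
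$$s_0^\top g_1=\ell_0\,s_0^\top g_0=o(1),\qquad y_0^\top g_1=\gamma^2+o(1).$$
Thus $\hat\theta_1=(1-\ell_0)^2+o(1)<4$. It follows that $\underline q\le q_0\le q(-\sigma)$, where $\underline q=(1-\sigma)/(\max\{c,4\}+1)$. By (3.6),
$$\|g_0\|u_1=q_0e+o(1). \tag{4.3}$$

*The later steps.* Put $C=4/(\mu\underline q)$. Let $1\le k\le N$, and assume inductively that
$$x_{i+1}\in B,\qquad q_i=q(\ell_i),\qquad \|s_i\|\le C\|g_0\|/Q_i\qquad(1\le i<k). \tag{4.4}$$
Then $\|x_k-x_1\|\le C\kappa$. Dividing (3.6) at index $i$ by $Q_{i+1}$ and summing over $1\le i<k$, we obtain from (4.3)
$$\frac{\|g_0\|u_k}{Q_k}=\|g_0\|u_1+O(\|g_0\|S_N)=q_0e+o(1).$$
Consequently, uniformly in $k$,
$$x_k=z+o(1),\qquad e_k=e+o(1),\qquad p_k\le\frac{2\|g_0\|}{\underline q\,Q_k}=o(1).$$
The analysis of a single search gives $x_{k+1}\in B$. The slope rises by $(1-\ell_k)p_k$ along the step, so
$$\|s_k\|\le(1+\sigma)p_k/\mu\le C\|g_0\|/Q_k .$$
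By (4.2),
$$f_{k+1}-f_k\le-p_k\|s_k\|+\frac{(1-\rho)\mu}{1+\sigma}\|s_k\|^2\le-\rho\,p_k\|s_k\|,$$
so the step satisfies (3.1). Again by (4.2),
$$y_k^\top g_{k+1}=\|s_k\|\int_0^1e_k^\top G(x_k+\xi s_k)\,g_{k+1}\,d\xi<0 .$$
The numerator in (3.2) is at least $(1-\sigma)^2\gamma^2/4-2\gamma C\kappa$, which is positive for small $\kappa$. Hence $\hat\theta_{k+1}<0$, $\theta_{k+1}=c$ and $q_k=q(\ell_k)$. This proves (4.4) for $i=k$.

If $N=\infty$, then $\sum_{k\ge1}\|s_k\|\le C\kappa$, so the iterates converge. □

We now look for traps of $f_t$. The next lemma provides (T3), even at a degenerate or non-isolated minimizer of $a$.

**Lemma 4.** Let $\bar x=\bar r\bar v$ be a nonzero critical point of $f_t$, with $\bar r=\|\bar x\|$, and let $w_0\perp\bar v$ be a unit vector. Assume one of the following:

(a) $\bar v$ minimizes $a$, and no minimizer of $a$ is closer than $\bar v$ to $\hat v=\cos\omega\,\bar v+\sin\omega\,w_0$, for some $\omega\in(0,\pi)$;

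(b) $\bar v$ is nondegenerate.

Then (T3) holds for every unit vector $e=\xi_1\bar v+\xi_2w_0$ with $\xi_2>0$.

*Proof.* We first find unit vectors $v_h\to\bar v$ with $b(v_h)=hw_0+o(h)$ as $h\downarrow0$. In case (b), the inverse function theorem provides them.

In case (a), put $\zeta=(\bar v+\hat v)/\sin\omega$, and let $v_h$ minimize $a(v)/m-h\zeta^\top v$ on the sphere. Comparison with $\bar v$ shows that $a(v_h)\to\lambda_{\min}$ and $\zeta^\top v_h\ge\zeta^\top\bar v$. Any limit point $v$ therefore minimizes $a$, so $\hat v^\top v\le\hat v^\top\bar v$. Together with $\zeta^\top v\ge\zeta^\top\bar v$, this gives $\bar v^\top v\ge1$. Thus $v_h\to\bar v$. The Lagrange condition now gives
$$b(v_h)=h(I-v_hv_h^\top)\zeta=hw_0+o(h).$$

In either case, put $\tilde h=h\bar r^{1-m}$ and $v=v_{\xi_2\tilde h}$, and define $r$ by $R_t(r)=a(v)-\xi_1\tilde h$. This is possible for small $h$, and $r\to\bar r$. By (2.2), $g(rv)=-he+o(h)$. □

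The following identity decides (T2).

**Lemma 5.** Let $v,w$ be orthonormal, let $e=\cos\psi\,v+\sin\psi\,w$ with $0<\psi<\pi/2$, and let $z=rv$ with $r>0$ satisfy $e^\top g(z)=0$. Let a prime denote differentiation along the great circle through $v$ with velocity $w$, and put $\chi=w^\top b=a'/m$. Then, with $a$ and $b$ evaluated at $v$,
$$\begin{aligned}r^{3-2m}e^\top G(z)g(z)={}&\chi\sin\psi\,\big[2(m-1)r^m-(m-2)a-(m-1)\chi\tan\psi\big]\\&+\sin\psi\;b^\top b'+(m-1)\cos\psi\,\|b\|^2 .\end{aligned} \tag{4.5}$$

*Proof.* By (2.2) and $e^\top g(z)=0$, we have $g(z)=r^{m-1}(\chi\tan\psi\,v-b)$. Put $M=\mathcal Av^{m-2}$, so that $Mv=av+b$. The multiple of the identity in (2.3) contributes nothing, and the other two terms give
$$\frac{e^\top G(z)g(z)}{(m-1)r^{2m-3}}=\chi\sin\psi\,(2r^m-a-\chi\tan\psi)+\cos\psi\,\|b\|^2+\sin\psi\;w^\top Mb .$$
Differentiating the definition of $b$ gives $b'=(m-1)Mw-a'v-aw$. Hence $(m-1)w^\top Mb=b^\top b'+a\chi$, and (4.5) follows. □

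**Definition 4.** A pair $(\bar v,v_*)$ of Z-eigenvectors is *admissible* if $\bar v\ne\pm v_*$, if $a(\bar v)<a(v_*)=\lambda_{\max}$, and if $\bar v$ is either nondegenerate or a minimizer of $a$ nearest to $v_*$.

Every non-isotropic tensor of even order has an admissible pair. Take any maximizer $v_*$ and a nearest minimizer $\bar v$, and note that $a(-v_*)=\lambda_{\max}$. A tensor of odd order has one whenever some nondegenerate Z-eigenvector $\bar v$ is not parallel to some maximizer $v_*$, after replacing $\bar v$ by $-\bar v$ if necessary.

**Theorem 2.** Let $\mathcal A$ have an admissible pair $(\bar v,v_*)$. Consider all shifts $t>0$, together with $t=0$ if $a(\bar v)>0$. For each of them, with at most one exception, $f_t$ has a trap $(\bar x,e,z)$ with $z\ne0$ and $b(z/\|z\|)\ne0$. There is no exception if $\lambda_{\max}+\lambda_{\min}>0$. No positive shift is exceptional if $\lambda_{\max}+\lambda_{\min}=0$, as is the case for odd $m$.

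*Proof.* Write $\lambda=\lambda_{\max}$. Let $\bar x=\bar r\bar v$ and $x_*=r_*v_*$ be the critical points given by Lemma 1, so that $0<\bar r<r_*$. Parametrize the great circle from $\bar v$ to $v_*$ as
$$v(\omega)=\cos\omega\,\bar v+\sin\omega\,w_0,\qquad v(\omega_*)=v_*,\qquad 0<\omega_*<\pi,$$
and put $w=v'$. Then
$$rv(\omega)-\bar x=(r-\bar r\cos\omega)\,v(\omega)+\bar r\sin\omega\;w(\omega). \tag{4.6}$$

*Conditions (T1) and (T3).* All global minimizers of $f_t$ lie on the sphere of radius $r_*$, and $\bar x$ lies strictly inside it. The ray from $\bar x$ through $x_*$ meets this sphere once, so $x_*$ is the only minimizer on that ray. Its direction $e_*$ has positive components along $v_*$ and $w(\omega_*)$, by (4.6). The matrix $G(x_*)$ is positive semidefinite and has the eigenvector $v_*$ with a positive eigenvalue. Hence $e_*^\top G(x_*)e_*>0$.

Consider the equation
$$g(rv(\omega))^\top(rv(\omega)-\bar x)=0 .$$
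It holds at $(r_*,\omega_*)$, where the derivative of its left side in $r$ is
$$r_*^{m-1}R_t'(r_*)(r_*-\bar r\cos\omega_*)>0.$$
It thus defines $r(\omega)$ for $\omega$ near $\omega_*$. Put $z=r(\omega)v(\omega)$ and $e=(z-\bar x)/\|z-\bar x\|$.

As $\omega\to\omega_*$, both $z$ and every minimizer on the ray from $\bar x$ in direction $e$ tend to $x_*$. In a fixed ball about $x_*$, the function $f_t$ is strictly convex along that ray, and $z$ is a stationary point of this restriction. So (T1) holds for $\omega$ near $\omega_*$. Since $e$ lies in the span of $\bar v,w_0$ and $e^\top w_0>0$, Lemma 4 gives (T3).

*Condition (T2).* We use the Bernstein–Szegő inequality [19, Section 5.1]: a real trigonometric polynomial $T$ of degree at most $m$ satisfies $T'^2+m^2T^2\le m^2\max T^2$. At any point where $b\ne0$, apply it to $T=a-(\lambda+\lambda_{\min})/2$ along the great circle in the direction of $b$. This gives, on the whole sphere,
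$$\|b\|^2\le(\lambda-a)(a-\lambda_{\min}). \tag{4.7}$$

Along $v(\omega)$, the function $\lambda-a$ is analytic, nonnegative and not identically zero. It therefore has a zero of finite even order at $\omega_*$, and $\chi=a'/m$ changes sign there. By (4.7), the analytic function $\|b\|^2$ vanishes at least to the same order, and
$$\Gamma=\lim_{\omega\to\omega_*}\frac{\|b\|^2}{\lambda-a}\in[0,\lambda-\lambda_{\min}].$$
The number $\Gamma$ does not depend on $t$. Comparing the two Taylor series and their derivatives, we find that as $\omega\to\omega_*$,
$$\|b\|^2=o(|\chi|),\qquad b^\top b'=\tfrac12(\|b\|^2)'=\big(-\tfrac12m\Gamma+o(1)\big)\chi .$$
By (4.6), the angle $\psi$ of Lemma 5 tends to a limit in $(0,\pi/2)$. Thus (4.5) becomes
$$r^{3-2m}e^\top G(z)g(z)=\chi\sin\psi\,\big(\Lambda(t)+o(1)\big),$$
where
$$\Lambda(t)=2(m-1)r_*^m-(m-2)\lambda-\tfrac12m\Gamma .$$
If $\Lambda(t)\ne0$, then (T2) holds for all $\omega$ close to $\omega_*$ on one side of it. For these $\omega$ we have $\chi\ne0$, so $b(z/\|z\|)\ne0$.

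The radius $r_*$ is strictly increasing in $t$, so $\Lambda$ has at most one zero. Finally, $r_*^m=\lambda+tr_*^{2-m}$ gives
$$\Lambda(t)\ge\tfrac m2(\lambda_{\max}+\lambda_{\min})+2(m-1)\,t\,r_*^{2-m},$$
which proves the last two assertions. □

We can now show that the hypotheses on $c$ in Theorem 1(i) and (iii) cannot be weakened.

**Theorem 3.** Let $\mathcal A$ and $t$ be as in Theorem 2, with $t$ not exceptional. Let $0\le\nu\le\sigma$, and apply ACG to $f_t$ using the search with constant error $-\nu$.

(i) If $c<(1+\nu)^2$, there is a nonempty open set of starting points from which the run is a Wolfe run and converges to a point $x_\infty$ with $g(x_\infty)\ne0$. The direction $x_\infty/\|x_\infty\|$ is not a Z-eigenvector.

(ii) If $c=(1+\nu)^2$, there are a bounded set $X$ and a constant $C>0$ with the following property. For every sufficiently small $\varepsilon>0$, some $x_0\in X$ gives $\|g_k\|>\varepsilon$ for all $k\le C/\varepsilon$, and all these steps satisfy (3.1).

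*Proof.* Take the trap from Theorem 2. Choose $\delta<\|z\|$ so small that $b(x/\|x\|)\neq0$ whenever $\|x-z\|\le\delta$, and let $\kappa$ be given by Lemma 3.

In case (i) we have $q(-\nu)>1$, so $S_\infty<\infty$ and Lemma 3 applies with $N=\infty$.

In case (ii) we have $S_N=N$. Take $x_0=x(2\varepsilon)$ from (T3). For small $\varepsilon$, we have $\varepsilon<\|g_0\|<3\varepsilon$ and $\varepsilon<\|g(z)\|/2$. Then (4.1) holds with $N=\lfloor\kappa/(3\varepsilon)\rfloor$. □

**Corollary 1.** Let $m\ge4$ be even, and let $\mathcal A$ be any symmetric tensor. For every $t>0$, with at most one exception, all Wolfe runs of ACG on $f_t$ are successful if and only if $\mathcal A$ is isotropic or $c\ge(1+\sigma)^2$.

*Proof.* For non-isotropic tensors, apply Theorems 1 and 3 with $\nu=\sigma$. If $\mathcal A$ is isotropic, then $b=0$, and a run stays on one line through the origin. Hence $p_k=\|g_k\|$, and (3.8), which holds for every $c$, gives $\sum\|g_k\|^2<\infty$. □

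**Corollary 2.** Let $\mathcal A$ and $t$ be as in Theorem 3, and let $c=2\sigma^2+\frac12$.

(i) There is a nonempty open set of starting points, each of which has an unsuccessful Wolfe run.

(ii) With exact line searches, all runs are successful if and only if $\sigma\ge\frac12$. For $\sigma=\frac12$, the worst-case iteration count is $\Omega(1/\varepsilon)$.

(iii) Let $\sigma=\frac12$. Let the errors in Definition 2 be independent and identically distributed in $[-\frac12,\frac12]$, with mean zero and positive variance. For every $P_0<1$, there is a nonempty open set of starting points from which the run is an unsuccessful Wolfe run with probability at least $P_0$.

*Proof.* Part (i) follows from $(1+\sigma)^2-c=\frac12+2\sigma-\sigma^2>0$. Part (ii) is the case $\nu=0$ of Theorems 1 and 3.

In part (iii) we have $c=1$, and
$$\frac{d}{d\ell}\big(\log q(\ell)+2\ell\big)=\frac{\ell(2-\ell)(1-2\ell)}{(1-\ell)(1+\ell-\ell^2)} .$$
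Hence $\log q(\ell)>-2\ell$ for $0<|\ell|\le\frac12$, and $\mathbb E\log q(\ell_k)>0$. By the strong law of large numbers, $S_\infty<\infty$ almost surely. Choose $S\geq 1$ with $\mathbb P(S_\infty\le S)\ge P_0$. Apply Lemma 3 to the starting points that satisfy the first two conditions of (4.1) and $0<\|g_0\|<\kappa/S$. □

**Remark 2.** The proof of Theorem 4 in [8] assumes that the angle between $-g_k$ and $s_k$ stays away from $\pi/2$, and that $y_k^\top g_{k+1}>0$. Both properties fail on the runs above. With the published safeguard and error $-\sigma$, identity (3.5) also gives
$$-g_k^\top d_k=(\sigma^2-\sigma+\tfrac12)\|g_k\|^2\qquad(k\ge2)$$
on these runs. So the descent constant $\frac12$ in Theorem 3 of [8] must be lowered to $\sigma^2-\sigma+\frac12$, which is valid for all Wolfe runs by (3.5).

The traps of Theorem 2 lie near a global minimizer. For large shifts there are traps near every direction. By Remark 1, the nondegeneracy assumed in the next theorem holds for almost every tensor.

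**Theorem 4.** Let $m\ge4$ be even, and suppose that $a$ has a nondegenerate global minimizer $\bar v$. Let $0\le\nu\le\sigma$ and $c<(1+\nu)^2$. Fix any unit vector $v$ and any $\delta>0$. For all sufficiently large $t$, the conclusion of Theorem 3(i) holds with
$$\Big\|\frac{x_\infty}{\|x_\infty\|}-v\Big\|<\delta .$$

*Proof.* For $v\neq\pm\bar v$, write $v=\cos\omega\,\bar v+\sin\omega\,w_0$ with $0<\omega<\pi$. Let $w$ be the velocity of this great circle at $v$. Then $\bar v^\top b(v)=-\chi\sin\omega$, where $\chi=w^\top b(v)$.

If the analytic function $\bar v^\top b$ vanished identically, $a$ would be constant on all great circles through $\bar v$, contrary to nondegeneracy. After a small perturbation of $v$, and a reduction of $\delta$, we may therefore assume $\bar v^\top b(v)\ne0$. Since $m$ is even, we may replace $\bar v$ by $-\bar v$ and so assume $\chi<0$. In particular $a(v)>\lambda_{\min}$. Put
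$$e=\frac{v-\bar v}{\|v-\bar v\|}=\sin\frac\omega2\,v+\cos\frac\omega2\,w .$$

Let $r_0=t^{1/(2m-2)}$ and $\eta=r_0^{-m}$. Then
$$r_0^{-2m}f_t(r_0x)=F(x)-\frac\eta m\mathcal Ax^m,\qquad F(x)=\frac{\|x\|^{2m}}{2m}-\frac{\|x\|^2}2 .$$
The critical point $\bar x$ in direction $\bar v$ satisfies $\bar x/r_0=\bar v+O(\eta)$.

On the line $\bar v+\mathbb Re$, the function $F$ has exactly two global minimizers, $\bar v$ and $v$. Both are nondegenerate along the line, because it crosses the unit sphere transversally. For small $\eta$, the rescaled objective on the line $\bar x/r_0+\mathbb Re$ therefore has one nondegenerate local minimizer within $O(\eta)$ of each of these points. Its global minimizers on the line are among these two. Their values are
$$\min F-\frac{\eta\lambda_{\min}}m+O(\eta^2)\qquad\text{and}\qquad\min F-\frac{\eta\,a(v)}m+O(\eta^2).$$
The second is smaller. Scaling it back gives a point $z$ that satisfies (T1), with $\|z\|\to\infty$ and $z/\|z\|\to v$ as $t\to\infty$.

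In (4.5) at $z$, the term $2(m-1)r^m\chi\sin\psi$ tends to $-\infty$, while all other terms on the right stay bounded. This proves (T2) for large $t$. Lemma 4(b) gives (T3). Since $b(z/\|z\|)\to b(v)\ne0$, Lemma 3 with a small ball about $z$ finishes the proof. □

## 5. Examples

The first example can be checked by hand, and relies only on Lemma 3.

**Example 1.** Let $m=4$, $n=2$, $t=0$ and
$$\mathcal Ax^4=\xi_1^4+18\xi_1^2\xi_2^2-\xi_2^4,\qquad x=(\xi_1,\xi_2).$$
Take $\bar x=(1,0)$, $e=(0,1)$ and $z=(1,1)$. Along the ray,
$$g(1,\tau)=\Big((1+\tau^2)^3-1-9\tau^2,\ \ \tau\big[(1+\tau^2)^3+\tau^2-9\big]\Big).$$
The expression in square brackets is increasing for $\tau\ge0$ and vanishes at $\tau=1$. Also $g(z)=(-2,0)$, and differentiation in $\tau$ gives $G(z)e=(6,26)$. Thus (T1) holds, and $e^\top G(z)g(z)=-12$. Finally, $g(1,\tau)=-8\tau e+O(\tau^2)$ gives (T3).

Use the parameters $\rho=0.1$, $\sigma=0.5$, $c=1$ of [8], and any constant error in $[-\frac12,0)$, however small. For all sufficiently small $\tau>0$, the run from $(1,\tau)$ is a Wolfe run and converges. As $\tau\to0$, its limit tends to $(1,1)$, where the gradient has norm $2$ and the eigenvector residual $\|b(z/\|z\|)\|$ equals $\frac12$. The same happens with exact line searches for $\rho=0.1$, $\sigma=0.4$ and the corresponding published safeguard $c=0.82$.

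**Example 2.** Let $\mathcal A$ be positive definite and non-isotropic, for instance $\mathcal Ax^4=\xi_1^4+\dots+\xi_n^4$. Then $\lambda_{\min}>0$, so Theorem 3 applies to every shift $t\ge0$, including the unshifted problem.

**Example 3.** Each of the fourth order test tensors in [8, Examples 3–6] has $a_{1111}\ne a_{2222}$, and is therefore non-isotropic. Theorem 3 applies to each of them for every positive shift, with at most one exception.

## 6. Conclusions

Under (3.4), no nontrivial class of tensors of even order $m\geq4$ makes the convergence theorem of [8] valid for all shifts with the published safeguard. Replacing that safeguard by $(1+\sigma)^2$ repairs the theorem. Any larger constant also gives a logarithmic iteration bound for almost every tensor and every positive shift, while the threshold value does not.

Our failing starting points lie near a critical point that is not a global minimizer, and we have not estimated their volume. The results therefore do not conflict with the good performance reported in [8]. We leave open the possible exceptional shift, tensors of odd order without an admissible pair, and a matching upper bound at the threshold.
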